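\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Tangent-Plane Perspective on Accelerated Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wibisono, Wilson and Jordan showed that the flow of the Bregman Lagrangian can be discretized without losing its polynomial convergence rate. We prove their theorem, with the same hypotheses and constants, in three displayed lines. A mirror step says that a certain combination of tangent planes has zero slope. This combination is therefore constant, and we obtain the rate by evaluating it at two points. No estimate sequence, Lyapunov function or convex conjugate is introduced. For the accelerated higher-order method, the argument also removes the usual intermediate bound in terms of the gradient norm.
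\end{abstract}

\section{Introduction}

Acceleration began with Nesterov's method for smooth convex minimization~\cite{N83}, and was later carried over to second-order~\cite{N08} and higher-order~\cite{Baes} algorithms. Wibisono, Wilson and Jordan~\cite{WWJ} traced these algorithms to one family of differential equations. Their central algorithmic result is a \emph{rate-matching theorem}~\cite[Theorem~3.1]{WWJ}: any update that makes sufficient progress attains the rate $O(1/(\epsilon k^p))$ once it is coupled with a weighted mirror step. The rate of the accelerated higher-order gradient method is a consequence~\cite[Corollary~3.5]{WWJ}.

The original proof is an induction on the minimum values of an estimate sequence. The shortest later proof known to us is due to Wilson, Recht and Jordan~\cite[Proposition~5 and Lemma~7]{WRJ}, who expand and bound the increment of a Lyapunov function; see also~\cite[Theorem~7]{WMW}. Related algorithms have been analyzed through duality gaps~\cite{DO}, perturbed Fenchel duality~\cite{GP} and inexact proximal steps~\cite{MS,SJM,DN,CGM}. There is also a very short account of acceleration as gradient descent in moving coordinates, surveyed in~\cite[Section~4.5]{Survey}, which concerns the gradient step and the case $p=2$.

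In this paper we work directly with tangent planes, which shortens the argument in two places. First, the optimality condition of the mirror step says that an affine function is constant, and this observation replaces the algebra of Bregman divergences. Second, all that we need from the base update is an upper bound on the new function value in terms of the new tangent plane. The higher-order update gives such a bound directly, whereas the proofs in~\cite{WWJ,WRJ} pass to a power of the gradient norm and then convert back.

Several ingredients are borrowed. Summing tangent planes of the objective goes back to Nesterov's estimate sequences. Our comparison point is the one used by Auslender and Teboulle~\cite{AT} and Tseng~\cite{Tseng}, and it also underlies the contracting methods of~\cite{DN}. The completion of the square in Appendix~\ref{App:Update} comes from the analysis of hybrid proximal extragradient methods~\cite{SS,MS}. Our contribution is the shorter proof assembled from them.

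Section~\ref{Sec:Flow} introduces the argument in continuous time. Section~\ref{Sec:Disc}, which can be read independently, proves the rate-matching theorem and its corollary. Section~\ref{Sec:Further} compares the proof with its predecessors, and Section~\ref{Sec:Discussion} concludes.

\subsection{Problem setting}

Let $f,h\colon\R^d\to\R$ be convex and continuously differentiable, and let $x^*$ minimize $f$. As in~\cite{WWJ}, the norm is induced by the inner product. The \emph{tangent plane} of $h$ at $z$ is the affine function
\[
m(u)=h(z)+\langle\nabla h(z),u-z\rangle .
\]
It satisfies $m\le h$, with equality at $z$, and the gap $D_h(u,z)=h(u)-m(u)$ is the Bregman divergence. We use the letter $m$ for tangent planes of $h$ and the letter $\ell$ for those of $f$. The function $h$ is \emph{$1$-uniformly convex of order $p$} if $D_h(u,z)\ge\frac1p\|u-z\|^p$ for all $u,z$.

Beyond elementary calculus, we use only Young's inequality, in the weak form
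\begin{equation}\label{Eq:Young}
ab\le\eta^{\frac1{p-1}}a^{\frac p{p-1}}+\frac{b^p}{p\eta}
\qquad(a,b\ge0,\ \eta>0),
\end{equation}
and the weighted arithmetic--geometric mean inequality.

\section{Tangent planes along the Lagrangian flow}\label{Sec:Flow}

Let $\alpha,\beta,\gamma$ be continuously differentiable functions of time that obey the ideal scaling conditions $\dot\beta_t\le e^{\alpha_t}=\dot\gamma_t$. The Euler--Lagrange equation of the Bregman Lagrangian then reads
\begin{equation}\label{Eq:EL}
Z_t=X_t+e^{-\alpha_t}\dot X_t,\qquad
\frac{d}{dt}\nabla h(Z_t)=-e^{\alpha_t+\beta_t}\nabla f(X_t).
\end{equation}
By a solution we mean a $C^1$ curve $X$ for which $\nabla h(Z_t)$ is differentiable and~\eqref{Eq:EL} holds. The next result is~\cite[Theorem~2.1]{WWJ}. Its original proof is already brief, and we claim no saving here; we recast it to display the pattern used in discrete time.

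\begin{theorem}\label{Thm:Flow}
Every solution of~\eqref{Eq:EL} satisfies, for $t\ge t_0$,
\[
f(X_t)-f(x^*)\le e^{-\beta_t}\Big(D_h(x^*,Z_{t_0})+e^{\beta_{t_0}}\big(f(X_{t_0})-f(x^*)\big)\Big).
\]
\end{theorem}

\begin{proof}
Subtract a constant so that $f(x^*)=0$. Let $\ell_t$ and $m_t$ be the tangent planes of $f$ at $X_t$ and of $h$ at $Z_t$. The function $m_s-m_t$ is nonpositive at $Z_t$ and nonnegative at $Z_s$, so it vanishes at some $\xi$ on the segment between them. Thus $(m_s-m_t)(u)=\langle\nabla h(Z_s)-\nabla h(Z_t),u-\xi\rangle$. Dividing by $s-t$ and letting $s\to t$ shows that $\dot m_t$ exists, has slope $\frac d{dt}\nabla h(Z_t)$, and vanishes at $Z_t$.

By~\eqref{Eq:EL}, the affine function $\dot m_t+e^{\alpha_t+\beta_t}\ell_t$ has zero slope, so its values at $Z_t$ and $x^*$ agree. Since $f\ge0$, $\dot\beta_t\le e^{\alpha_t}$ and $\ell_t(x^*)\le0$,
\[
\frac d{dt}\big(e^{\beta_t}f(X_t)\big)\le e^{\alpha_t+\beta_t}\ell_t(Z_t)
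=\dot m_t(x^*)+e^{\alpha_t+\beta_t}\ell_t(x^*)\le\dot m_t(x^*).
\]
Integrate from $t_0$ to $t$ and use $m_t\le h$.
\end{proof}

\section{Tangent planes and accelerated methods}\label{Sec:Disc}

\subsection{The rate-matching theorem}

Fix an integer $p\ge2$ and constants $C,\epsilon>0$, and write $k^{(p)}=k(k+1)\cdots(k+p-1)$. Define the weights
\[
A_k=C\epsilon k^{(p)},\qquad a_k=C\epsilon p\,k^{(p-1)},\qquad \tau_k=\frac{p}{k+p-1}.
\]
Then $A_0=0$, and for $k\ge1$,
\begin{equation}\label{Eq:Weights}
\tau_kA_k=a_k,\qquad(1-\tau_k)A_k=A_{k-1},\qquad \tau_k^pA_k\le C\epsilon p^p .
\end{equation}
The last inequality holds because no factor of $k^{(p)}$ exceeds $k+p-1$. In this notation, the algorithm of~\cite{WWJ} starts from $z_0=x_0$ and computes, for $k\ge1$,
\begin{subequations}\label{Eq:Alg}
\begin{align}
x_k&=\tau_kz_{k-1}+(1-\tau_k)y_{k-1},\\
z_k&=\arg\min_z\big\{a_k\langle\nabla f(y_k),z\rangle+D_h(z,z_{k-1})\big\}.\label{Eq:Algz}
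\end{align}
\end{subequations}
The point $y_0$ plays no role, since $\tau_1=1$. For $k\ge1$, the point $y_k$ is arbitrary subject to the \emph{progress condition}
\begin{equation}\label{Eq:Prog}
\langle\nabla f(y_k),x_k-y_k\rangle\ge M\epsilon^{\frac1{p-1}}\|\nabla f(y_k)\|^{\frac p{p-1}},
\end{equation}
where $M>0$ is a constant. Let $\ell_k$ be the tangent plane of $f$ at $y_k$, and let $m_k$ be that of $h$ at $z_k$. The first assertion below is~\cite[Theorem~3.1]{WWJ}.

\begin{theorem}\label{Thm:Main}
Let $h$ be $1$-uniformly convex of order $p$. If~\eqref{Eq:Prog} holds for all $k\ge1$ and $C\le M^{p-1}/p^p$, then the algorithm~\eqref{Eq:Alg} satisfies
\begin{equation}\label{Eq:Rate}
f(y_k)-f(x^*)\le\frac{D_h(x^*,x_0)}{C\epsilon k^{(p)}}\qquad(k\ge1).
\end{equation}
The same conclusion holds if instead, for some $\eta\ge C\epsilon p^p$,
\begin{equation}\label{Eq:Tan}
f(y_k)\le\ell_k(u)+\frac{\|u-x_k\|^p}{p\eta}\qquad\text{for all }u\in\R^d,\ k\ge1.
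\end{equation}
\end{theorem}

\begin{proof}
The first hypothesis implies the second with $\eta=M^{p-1}\epsilon$. Indeed, for $g=\nabla f(y_k)$, inequalities~\eqref{Eq:Prog} and~\eqref{Eq:Young} give
\[
f(y_k)-\ell_k(u)=\langle g,y_k-u\rangle
\le\|g\|\,\|x_k-u\|-\eta^{\frac1{p-1}}\|g\|^{\frac p{p-1}}
\le\frac{\|u-x_k\|^p}{p\eta}.
\]

The optimality condition for~\eqref{Eq:Algz} says that $c_k=a_k\ell_k+m_k-m_{k-1}$ has zero slope, so $c_k$ is a constant. In~\eqref{Eq:Tan} take $u=\tau_kz_k+(1-\tau_k)y_{k-1}$, for which $u-x_k=\tau_k(z_k-z_{k-1})$. Multiplying by $A_k$ and using~\eqref{Eq:Weights}, we get
\begin{equation}\label{Eq:Step}
A_kf(y_k)\le A_{k-1}\ell_k(y_{k-1})+a_k\ell_k(z_k)+\tfrac1p\|z_k-z_{k-1}\|^p
\le A_{k-1}f(y_{k-1})+c_k,
\end{equation}
because $\ell_k\le f$ and $\frac1p\|z_k-z_{k-1}\|^p\le D_h(z_k,z_{k-1})=(m_k-m_{k-1})(z_k)$. Now sum, and evaluate the constants at $x^*$:
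\[
A_kf(y_k)\le\sum_{i=1}^kc_i=\Big(\sum_{i=1}^ka_i\ell_i+m_k-m_0\Big)(x^*)
\le A_kf(x^*)+D_h(x^*,x_0),
\]
where the last step uses $\ell_i\le f$ and $m_k\le h$.
\end{proof}

\subsection{The accelerated higher-order method}

Let $f_{p-1}(\,\cdot\,;x)$ be the Taylor polynomial of $f$ of degree $p-1$ at $x$. For $N>1$, the higher-order gradient update sends $x$ to a point
\begin{equation}\label{Eq:Update}
y\in\arg\min_v\Big\{f_{p-1}(v;x)+\frac N{\epsilon p}\|v-x\|^p\Big\}.
\end{equation}
A minimizer exists because the regularizer dominates the polynomial at infinity. For this update we can verify~\eqref{Eq:Tan} without passing through~\eqref{Eq:Prog}. The short calculation is in Appendix~\ref{App:Update}.

\begin{lemma}\label{Lem:Update}
Suppose that $\nabla^{p-1}f$ is $\frac{(p-1)!}{\epsilon}$-Lipschitz, and let $y$ be given by~\eqref{Eq:Update}. Then for all $u\in\R^d$,
\[
\langle\nabla f(y),y-u\rangle\le\frac{\|u-x\|^p}{p\eta},
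\qquad\text{where}\quad\eta=\frac{\epsilon\,(N^2-1)^{\frac{p-2}2}}{N^{p-1}}.
\]
\end{lemma}

With $(x,y)=(x_k,y_k)$ this is exactly~\eqref{Eq:Tan}, so Theorem~\ref{Thm:Main} gives the following.

\begin{corollary}\label{Cor:Main}
Suppose that $\nabla^{p-1}f$ is $\frac{(p-1)!}{\epsilon}$-Lipschitz and that $h$ is $1$-uniformly convex of order $p$. Run~\eqref{Eq:Alg} with $y_k$ obtained from $x_k$ by~\eqref{Eq:Update}. If $N>1$ and
\[
C\le\frac{(N^2-1)^{\frac{p-2}2}}{N^{p-1}p^p},
\]
then the rate~\eqref{Eq:Rate} holds.
\end{corollary}

This contains~\cite[Corollary~3.5]{WWJ}, where the largest admissible $C$ is smaller by a factor of $2^{p-1}$.

\section{Further remarks on the proof}\label{Sec:Further}

\paragraph{Tangent planes vs.\ estimate sequences.}
Up to a factor of $\epsilon$, the estimate function of~\cite{WWJ} is $\sum_{i\le k}a_i\ell_i+h-m_0$. That proof identifies its minimizer by unrolling the mirror steps, transfers uniform convexity to it, and propagates a lower bound on its minimum. Replacing $h$ by $m_k$ turns this function into the constant $\sum_{i\le k}c_i$, so nothing remains to be minimized. A form of the resulting identity, expressed through convex conjugates, appears in Gutman and Pe\~na~\cite[Theorem~1]{GP}.

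\paragraph{Tangent planes vs.\ Lyapunov functions.}
Evaluating $c_k$ at $x^*$ in~\eqref{Eq:Step} shows that $A_k(f(y_k)-f(x^*))+D_h(x^*,z_k)$ is nonincreasing. This is the Lyapunov function of~\cite{WRJ}, so the two proofs rest on the same convexity inequalities. Here the function need not be proposed in advance, its increment is never expanded, and there is no error term to bound afterwards. The Bregman three-point identity is replaced by the equality $c_k(z_k)=c_k(x^*)$.

\paragraph{The role of the gradient norm.}
Optimizing over $u$ shows that~\eqref{Eq:Tan} is equivalent to
\[
\langle\nabla f(y_k),x_k-y_k\rangle\ge\tfrac{p-1}{p}\,\eta^{\frac1{p-1}}\|\nabla f(y_k)\|^{\frac p{p-1}}.
\]
The progress condition is thus the dual form of the inequality that the argument uses. For the higher-order method, the proofs in~\cite{WWJ,WRJ} first establish this dual form and then undo it with the Fenchel--Young inequality. Our proof of Corollary~\ref{Cor:Main} makes neither conversion. It involves neither $\|\nabla f(y_k)\|$ nor the exponent $p/(p-1)$, and it treats $p=2$ and $p>2$ together.

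\paragraph{Other norms and real orders.}
The proof of Theorem~\ref{Thm:Main} is unchanged for an arbitrary norm, with gradients measured in the dual norm. It also covers real $p\ge2$, with $k^{(p)}=\Gamma(k+p)/\Gamma(k)$ and $0^{(p)}=0$. In that case the bound $k^{(p)}\le(k+p-1)^p$ needed in~\eqref{Eq:Weights} follows from the convexity of $\log\Gamma$.

\section{Discussion}\label{Sec:Discussion}

In both continuous and discrete time, the mirror update keeps a weighted sum of tangent planes horizontal. Evaluating each increment at the current mirror point bounds the height of this sum from below, and evaluating the sum at $x^*$ bounds it from above. Discretization costs one extra term, $\frac1p\|z_k-z_{k-1}\|^p$, which is covered by the gap between consecutive tangent planes of $h$. The base update enters only through~\eqref{Eq:Tan}, so any other update with this property is accelerated by the same argument.

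\appendix
\section{Proof of Lemma~\ref{Lem:Update}}\label{App:Update}

Denote the side lengths of the triangle with vertices $x,y,u$ by
\[
r=\|y-x\|,\qquad s=\|u-y\|,\qquad \rho=\|u-x\|,
\]
and let $\theta=\sqrt{1-N^{-2}}$, so that $\eta=\epsilon\theta^{p-2}/N$. When $p=2$ we read $r^{p-2}$ as $1$.

Stationarity in~\eqref{Eq:Update} gives $\epsilon\nabla f_{p-1}(y;x)=Nr^{p-2}(x-y)$. By Taylor's theorem applied to $\nabla f$, this vector is within distance $r^{p-1}$ of $\epsilon\nabla f(y)$. Therefore
\[
\epsilon\langle\nabla f(y),y-u\rangle
\le r^{p-2}\big(N\langle x-y,y-u\rangle+rs\big)
\le\frac N2\,r^{p-2}(\rho^2-\theta^2r^2)
\le\frac{N\rho^p}{p\,\theta^{p-2}}.
\]
The second inequality uses the law of cosines, $2\langle x-y,y-u\rangle=\rho^2-r^2-s^2$, together with $2rs\le Ns^2+r^2/N$. The third uses $(\theta r)^{p-2}\rho^2\le(\theta r)^p+\frac2p\rho^p$, which follows from the arithmetic--geometric mean inequality with weights $\frac{p-2}p$ and $\frac2p$. Dividing by $\epsilon$ proves the lemma. \qed

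\end{document}
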